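# A Short Proof That Trained Transformers Learn Linear Models In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on random regression problems can solve a new problem from the examples in its prompt. Zhang, Frei and Bartlett explained this for one linear self-attention layer: from a balanced initialization of sufficiently small scale, gradient flow converges to an explicit global minimum of the population loss.

We give a short, self-contained proof of their theorem. A parity argument writes the loss as a sum of squares. An exact identity then shows that a weighted distance from the parameters to their limit decreases, and the sign of one scalar derivative keeps the flow away from the saddle at the origin. The proof needs no Polyak–Łojasiewicz inequality, no classification of critical points and no estimate of the loss along the trajectory. It also removes the restriction on the initialization scale, both in the main theorem and in its extension to random covariance matrices.

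## 1 Introduction

In-context learning is the ability of a sequence model to predict the label of a query from labeled examples in its input, with its weights held fixed. Garg et al. [GTLV22] observed that transformers acquire this ability when trained on random linear regression tasks. Zhang, Frei and Bartlett [ZFB24] proved that training produces it in a model with one linear self-attention layer. Their main theorem identifies the limit of gradient flow, and their results on prediction error and distribution shift are computed from that limit.

Their proof first computes the gradient entry by entry from a Kronecker product representation. It then uses trace inequalities to show that a small initialization has lower loss than the origin, and deduces a Polyak–Łojasiewicz (PL) inequality along the trajectory. This gives convergence of the loss, then of the product of the two trained factors, and finally of the factors.

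In this work we measure the distance to the limit directly. Our contributions are the following.

- We prove the main theorem of [ZFB24] from two short lemmas. The central step is the identity (8), which gives exponential convergence of the parameters themselves.
- We show that the theorem holds at every initialization scale, including scales at which the initial loss exceeds the loss at the saddle.
- We obtain the random covariance theorem of [ZFB24] from the same argument, without its assumptions of small scale and independent variances.

## 2 Additional Related Work

We discuss the work closest to each half of the proof and indicate what we take from it.

Ahn et al. [ACDS23] and Mahankali, Hashimoto and Ma [MHM23] found the global minimizers of closely related one-layer models. In particular, [MHM23] discards terms of odd degree in the labels and writes the loss as a constant plus a square. Our Lemma 5.1 applies this idea to the model of [ZFB24]. The reduced model is a two-layer linear network, as noted in [ZFB24] and developed by Zhang, Singh, Latham and Saxe [ZSLS25]. Lu, Lu and Nowicki [LLN24] describe the invariant sets and critical points of the reduced flow, and its behavior near those points.

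For linear networks, the conservation of balance that we use is standard [ACH18, DHL18]. Min et al. [MTVM21] prove exponential convergence under sufficient imbalance or sufficient margin. Azulay et al. [Azu+21] showed that the product of the factors follows a time-warped mirror flow. Vega et al. [VMRV26] prove convergence of that flow for general convex losses using a Bregman divergence, provided the initial loss is below the loss at the origin. Their result gives another route to the theorem of [ZFB24], but that route retains the initial loss estimate and a restriction on the scale. For a related softmax model, Gabet, Boursier and Boyer [GBB26] also treat the product first and the factors afterwards.

Our matrix $U$ is the dual variable of the mirror flow in [Azu+21], although the proof does not use this fact. The algebra behind (8) is the case $p=3$ of the classical monotonicity identity for $u\mapsto |u|^{p-2}u$; see [Lin06, Section 10]. Eftekhari [Eft20] excludes the origin for whitened data by showing that positive correlation with the target persists. Our lower bound is similar in spirit, but follows a single eigenvector and needs no whitening. We have not found the resulting argument, or the theorem at arbitrary scale, in earlier work.

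## 3 Preliminaries

**Notation.** For matrices we write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$, and $\|X\|$ is the Frobenius norm. A dot denotes a time derivative. We use the standard facts that an ODE with a polynomial vector field has a unique maximal solution through each point, and that a solution which stays bounded exists for all $t\ge0$.

### 3.1 Linear self-attention networks

The setting is that of [ZFB24]. A prompt with examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,N$, and query $x\in\mathbb R^d$ is embedded as

$$
E=\begin{pmatrix}x_1&\cdots&x_N&x\\ y_1&\cdots&y_N&0\end{pmatrix}.
$$

The parameters $\theta=(W^{KQ},W^{PV})$ are two $(d+1)\times(d+1)$ matrices. The prediction $\hat y$ is the bottom-right entry of $E+W^{PV}EE^\top W^{KQ}E/N$. Write

$$
W^{KQ}=\begin{pmatrix}U&*\\ q^\top&*\end{pmatrix},\qquad
W^{PV}=\begin{pmatrix}*&*\\ p^\top&a\end{pmatrix},
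$$

with $U\in\mathbb R^{d\times d}$, $p,q\in\mathbb R^d$ and $a\in\mathbb R$. Then

$$
\hat y=\begin{pmatrix}p^\top&a\end{pmatrix}\frac{EE^\top}{N}\begin{pmatrix}Ux\\ q^\top x\end{pmatrix}.\tag{1}
$$

The starred blocks do not enter (1), so training leaves them unchanged.

### 3.2 Training procedure

Fix a positive definite matrix $\Lambda$. Draw $w\sim\mathsf N(0,I_d)$ and $x_1,\dots,x_N,x\sim\mathsf N(0,\Lambda)$ independently, and put $y_i=w^\top x_i$. The population loss and its gradient flow are

$$
L(\theta)=\tfrac12\,\mathbb E(\hat y-w^\top x)^2,\qquad \dot\theta=-\nabla L(\theta).\tag{2}
$$

Note that $L$ is a polynomial in $\theta$.

**Assumption 3.1 (Initialization).** For some $\sigma>0$ and some $\Theta\in\mathbb R^{d\times d}$ with $\|\Theta\Theta^\top\|=1$, we have $a(0)=\sigma$ and $U(0)=\sigma\Theta\Theta^\top$. All other entries of $\theta(0)$ are zero.

This is the initialization of [ZFB24]. Their further condition $\Theta\Lambda\neq0$ holds automatically, since $\Lambda$ is invertible.

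## 4 Main results

We state the convergence theorem for a fixed covariance in Section 4.1, and for a covariance that varies between prompts in Section 4.2.

### 4.1 Convergence of gradient flow

**Theorem 4.1 (Convergence and limits).** *Let*

$$
\Gamma=\Big(1+\frac1N\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{N}I_d .
$$

*Under Assumption 3.1, with any $\sigma>0$, the gradient flow (2) exists for all $t\geq0$ and converges exponentially fast to*

$$
W_*^{KQ}=[\operatorname{tr}(\Gamma^{-2})]^{-1/4}\begin{pmatrix}\Gamma^{-1}&0\\0&0\end{pmatrix},\qquad
W_*^{PV}=[\operatorname{tr}(\Gamma^{-2})]^{1/4}\begin{pmatrix}0_{d\times d}&0\\0&1\end{pmatrix}.
$$

*This point minimizes $L$ over all $\theta$.*

The proof is in Appendix A. The main theorem of [ZFB24, Section 4.1] gives this limit under the additional hypothesis $\sigma^2\|\Gamma\|_{op}\sqrt d<2$.

An argument that requires the initial loss to be below the loss at the origin cannot dispense with such a hypothesis. For $d=1$, formula (4) below gives

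$$
L(\theta(0))-L(0)=\tfrac12\Lambda^2\sigma^2(\sigma^2\Gamma-2),
$$

which is negative exactly when the hypothesis holds.

### 4.2 Prompts with random covariance matrices

Now suppose that each prompt has its own covariance $\Lambda$, drawn independently of $w$. The matrix $\Gamma$ is then random as well, and the expectation in (2) includes $\Lambda$.

**Theorem 4.2 (Random covariance).** *Suppose that $\Lambda$ is diagonal, and that its diagonal entries are almost surely positive and have finite third moments. Put $B_*=(\mathbb E[\Gamma\Lambda^2])^{-1}\mathbb E[\Lambda^2]$. Under Assumption 3.1, with any $\sigma>0$, gradient flow converges exponentially fast to the global minimizer*

$$
W_*^{KQ}=\|B_*\|^{-1/2}\begin{pmatrix}B_*&0\\0&0\end{pmatrix},\qquad
W_*^{PV}=\|B_*\|^{1/2}\begin{pmatrix}0_{d\times d}&0\\0&1\end{pmatrix}.
$$

The proof is in Appendix B. The corresponding theorem in [ZFB24, Section 4.3] also assumes that $\sigma$ is small and that the diagonal entries are independent.

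## 5 Proof ideas

Theorem 4.1 rests on two lemmas. The first contains all of the probability and the second all of the convergence analysis.

### 5.1 The loss as a sum of squares

Define a linear map on $\mathbb R^{d\times d}$ and a target matrix by

$$
T(B)=\Gamma\Lambda B\Lambda,\qquad B_*=\Gamma^{-1}.
$$

Let $e_1,\dots,e_d$ be an orthonormal basis with $\Lambda e_i=\lambda_ie_i$. Then $\Gamma e_i=\gamma_ie_i$ for some $\gamma_i>0$, and

$$
T(e_ie_j^\top)=\gamma_i\lambda_i\lambda_j\,e_ie_j^\top .\tag{3}
$$

The matrices $e_ie_j^\top$ form an orthonormal basis, so $T$ is self-adjoint and positive definite. Splitting the prediction error into its odd and even parts in $w$ gives the following formula.

**Lemma 5.1.** *Let $S=\frac1N\sum_i x_ix_i^\top$ and put*

$$
B=aU+pq^\top,\qquad R=p^\top\Big(S+\frac{xx^\top}{N}\Big)Ux+a\,(w^\top Sw)\,q^\top x .
$$

*There is a constant $L_*$ such that, for every $\theta$,*

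$$
L(\theta)=L_*+\tfrac12\langle B-B_*,T(B-B_*)\rangle+\tfrac12\,\mathbb ER^2 .\tag{4}
$$

When $p=q=0$ we have $R=0$ and $B=aU$. Thus (4) both exhibits global minimizers and, as we check in Appendix A.3, reduces the flow to

$$
\dot U=-a\,T(aU-B_*),\qquad \dot a=-\langle U,T(aU-B_*)\rangle .\tag{5}
$$

### 5.2 A decreasing distance and global convergence

The flow (5) preserves the relation $a=\|U\|$. The only point satisfying both this relation and $aU=B_*$ is

$$
a_*=\|B_*\|^{1/2},\qquad U_*=B_*/a_* .\tag{6}
$$

We measure the distance to this point in the norm that cancels the operator $T$ in (5):

$$
V=\langle U-U_*,\,T^{-1}(U-U_*)\rangle .\tag{7}
$$

The anisotropy of the data then disappears from the derivative, which is exactly

$$
\boxed{\ \dot V=-a\,(a+a_*)\Big[\|U-U_*\|^2+(a-a_*)^2\Big].\ }\tag{8}
$$

It remains to keep $a$ away from zero. Since $a=\|U\|$, it is enough to do so for one coordinate of $U$. A diagonal coordinate in the basis $(e_i)$ increases whenever it is small, so any one that starts positive will serve.

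**Lemma 5.2.** *Let $T$ be any self-adjoint positive definite operator on $\mathbb R^{d\times d}$, let $B_*\in\mathbb R^{d\times d}$, and consider (5) with $a(0)=\|U(0)\|$. Suppose that $T$ has a unit eigenvector $P$ with*

$$
\langle P,B_*\rangle>0\quad\text{and}\quad\langle P,U(0)\rangle>0 .
$$

*Then the solution exists for all $t\ge0$ and converges exponentially fast to the point $(a_*,U_*)$ in (6).*

Some sign condition is necessary. If $d=1$, $B_*>0$ and $U(0)=-a(0)$, then $U=-a$ at all times and $\dot a=-Ta(a^2+B_*)$, so the flow tends to the origin.

## 6 Conclusion and future work

We proved the convergence theorem of [ZFB24] by following the parameters instead of the loss. One parity decomposition replaces the Kronecker representation and the entrywise gradient computation. The identity (8) replaces the PL inequality and the passage from the loss back to the factors. One scalar equation replaces the trace estimates, which were the source of the restriction on $\sigma$.

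The argument relies on $p(0)=q(0)=0$. Since (4) holds on the whole parameter space, it may also help with general initializations. It would also be useful to have a version of (8) for gradient descent with a finite step size.

## Appendix A. Proof of Theorem 4.1

### A.1 Proof of Lemma 5.1

We have

$$
\frac{EE^\top}{N}=\begin{pmatrix}S+xx^\top/N&Sw\\ w^\top S&w^\top Sw\end{pmatrix},
$$

so (1) gives

$$
\hat y-w^\top x=w^\top(SB-I_d)x+R .
$$

The first term on the right is odd in $w$ and $R$ is even in $w$, so their product has mean zero. Averaging the square of the first term over $w$ and $x$, and then using $\mathbb ES=\Lambda$, we get

$$
\begin{aligned}
2L&=\mathbb E\operatorname{tr}\big[(SB-I_d)\Lambda(SB-I_d)^\top\big]+\mathbb ER^2\\
&=\langle B,\mathbb E[S^2]B\Lambda\rangle-2\langle B,\Lambda^2\rangle+\operatorname{tr}\Lambda+\mathbb ER^2 .
\end{aligned}\tag{9}
$$

In the basis $(e_i)$ the coordinates of $x$ are independent centered Gaussians. Hence $\mathbb E(xx^\top)^2=\mathbb E[\|x\|^2xx^\top]$ is diagonal in this basis, with entries $3\lambda_i^2+\sum_{k\ne i}\lambda_i\lambda_k$. It therefore equals $2\Lambda^2+(\operatorname{tr}\Lambda)\Lambda$, and

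$$
\mathbb E[S^2]=\frac{N-1}{N}\Lambda^2+\frac{2\Lambda^2+(\operatorname{tr}\Lambda)\Lambda}{N}=\Gamma\Lambda .\tag{10}
$$

Since $\Lambda^2=T(B_*)$, the first two terms in the last line of (9) are $\langle B,T(B)\rangle-2\langle B,T(B_*)\rangle$. Completing the square gives (4), with $2L_*=\operatorname{tr}\Lambda-\langle B_*,T(B_*)\rangle$. ∎

### A.2 Proof of Lemma 5.2

We work on the maximal forward interval of existence.

**Step One: Balance.** By (5), $a\dot a=\langle U,\dot U\rangle$, so $a^2=\|U\|^2$ throughout. Thus $a$ can vanish only at the equilibrium $(a,U)=(0,0)$. The solution starts with $a(0)>0$, so by uniqueness it never reaches that point. Hence $a=\|U\|>0$.

**Step Two: The distance decreases.** Since $B_*=a_*U_*$,

$$
2(aU-B_*)=(a+a_*)(U-U_*)+(a-a_*)(U+U_*).
$$

Since $\|U\|=a$ and $\|U_*\|=a_*$, we also have $\langle U-U_*,U+U_*\rangle=a^2-a_*^2$. The function $V$ in (7) therefore satisfies

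$$
\dot V=-2a\,\langle U-U_*,\,aU-B_*\rangle=-a(a+a_*)\Big[\|U-U_*\|^2+(a-a_*)^2\Big],
$$

which is (8). So $V$ is nonincreasing and $U$ is bounded. It follows that $a=\|U\|\le A$ for some constant $A$, and that the solution exists for all $t\geq0$.

**Step Three: One coordinate stays positive.** Write $T(P)=\kappa P$, $\beta=\langle P,B_*\rangle$ and $h=\langle P,U\rangle$. By (5),

$$
\dot h=\kappa a\,(\beta-ah).
$$

This is positive whenever $h<\beta/A$, so $h$ cannot fall below $c=\min\{h(0),\beta/A\}>0$. Hence $a=\|U\|\ge h\ge c$ for all $t\ge 0$.

Let $m>0$ be the smallest eigenvalue of $T$. Now (8) gives

$$
\dot V\le-ca_*\|U-U_*\|^2\le-mca_*V,
$$

and so $V(t)\le e^{-mca_*t}V(0)$. Thus $U\to U_*$ exponentially fast. The same holds for $a$, because $|a-a_*|\le\|U-U_*\|$. ∎

### A.3 Completing the proof

Replacing $(p,q)$ by $(-p,-q)$ fixes $B$ and changes the sign of $R$, so by (4) it preserves $L$. The gradient of $L$ in $(p,q)$ therefore vanishes wherever $p=q=0$. By uniqueness, the flow started from Assumption 3.1 keeps $p=q=0$. On this subspace $R=0$ and $B=aU$, and differentiating (4) in $U$ and $a$ gives (5).

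We have $a(0)=\sigma=\|U(0)\|$. Since $\operatorname{tr}U(0)=\sigma\|\Theta\|^2>0$, some $i$ satisfies $e_i^\top U(0)e_i>0$. By (3), $P=e_ie_i^\top$ is a unit eigenvector of $T$, and $\langle P,B_*\rangle=1/\gamma_i>0$. Lemma 5.2 now gives exponential convergence to

$$
a_*=\|\Gamma^{-1}\|^{1/2}=[\operatorname{tr}(\Gamma^{-2})]^{1/4},\qquad U_*=\Gamma^{-1}/a_*,
$$

with all other entries of $\theta$ equal to zero. At this point both nonnegative terms following $L_*$ in (4) vanish, so it minimizes $L$ over all $\theta$. ∎

## Appendix B. Proof of Theorem 4.2

The squared prediction error has degree at most six in the covariates. Its conditional expectation given $\Lambda$ is thus a polynomial of degree at most three in $\lambda_1,\dots,\lambda_d$, which is integrable by Hölder's inequality. So $L$ is finite and is again a polynomial in $\theta$.

Equations (9) and (10) hold conditionally on $\Lambda$. Averaging over $\Lambda$ gives

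$$
2L=\langle B,T(B)\rangle-2\langle B,\mathbb E[\Lambda^2]\rangle+\mathbb E\operatorname{tr}\Lambda+\mathbb ER^2,
\qquad\text{where now } T(B)=\mathbb E[\Gamma\Lambda B\Lambda].
$$

Let $(e_i)$ be the standard basis. Then $T$ has eigenvectors $e_ie_j^\top$ with eigenvalues $\mathbb E[\gamma_i\lambda_i\lambda_j]>0$. The matrix $B_*$ of Theorem 4.2 is diagonal with positive diagonal entries, and $T(B_*)=\mathbb E[\Lambda^2]$. Completing the square gives (4) for this $T$ and $B_*$. The argument of Appendix A.3 then applies, with $\langle P,B_*\rangle=(B_*)_{ii}>0$, and the limit is given by (6). ∎
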